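\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof-sketch}{\begin{proof}[Proof Sketch]}{\end{proof}}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}

\title{The Optimal Error Exponent of\\ Purest Quantum State Identification}
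\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Purest quantum state identification asks for the purest of $K$ unknown $n$-qubit states, given $N$ copies in total. Yu, Chen, Wu, Xie and Li gave an incoherent algorithm whose error exponent is of order $NH_1/(2^n\log K)$ for constant gaps, and a coherent one with exponent $NH_2/\log K$, where $H_1$ and $H_2$ depend on the purity gaps. We give an incoherent algorithm with error probability
\[
O(\log K)\cdot\exp\left(-\Omega\left(\min\left\{\frac{NH_2}{\log K},\ \frac1{2^n}\Big(\frac{NH_1}{\log K}\Big)^2\right\}\right)\right),
\]
and we prove that no adaptive incoherent strategy guarantees an exponent of larger order. Thus the exponent first grows quadratically in the budget, and it reaches the coherent exponent by $N\approx 2^nK\log K$. Earlier upper and lower bounds matched only at constant confidence. We also determine the single-copy complexity of estimating purity to additive error $\varepsilon$ with failure probability $\delta$: it is $\Theta(\sqrt{2^n\log(1/\delta)}/\varepsilon+\log(1/\delta)/\varepsilon^2)$.
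\end{abstract}

\section{Introduction}

Present quantum devices are noisy \cite{Pre18}, and two devices that are meant to prepare the same pure state can produce states of quite different quality. The purity $\Tr(\rho^2)$ is a basic way to compare them. Yu, Chen, Wu, Xie and Li \cite{YCW25} formalized this comparison as \emph{purest quantum state identification} (PQSI), in which a learner divides a budget of copies among several sources and then names the purest one. The case closest to current hardware is the incoherent one, where every copy is measured on its own.

The main quantity in this problem is the rate at which the error probability falls as the budget grows. Write $d=2^n$. The incoherent exponent in \cite{YCW25} carries a factor $1/d$, and the accompanying lower bound covers only a fixed two-outcome measurement. Li, Liu, Tian, Qin and Lui \cite{LLT26} have since determined the number of copies needed for \emph{constant} error probability, up to logarithmic factors. The exponent has remained open. For example, take two states with a small constant gap and ask for error $e^{-\sqrt d}$. The known bounds place the cost between $\sqrt d$ and $d$ copies. We show that it is $\Theta(d^{3/4})$; see Table~\ref{table:compare}.

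\begin{table}[t]
\centering
\caption{Order of the number of copies needed to identify the purer of two states with gap $\Delta$ and error probability $e^{-L}$, using incoherent measurements.}
\label{table:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Result & Type & Copies\\
\midrule
\cite{YCW25}, for $\Delta>d^{-2}$ & upper bound & $dL/\Delta^{3/2}$\\
\cite{ALL22} with median amplification & upper bound & $\sqrt d\,L/\Delta+L/\Delta^2$\\
\cite{LLT26} & lower bound & $\sqrt d/\Delta+L/\Delta^2$\\
This paper & both & $\sqrt{dL}/\Delta+L/\Delta^2$\\
\bottomrule
\end{tabular}
\end{table}

We now describe the model and our contributions.

\textbf{Problem Model.} We study the two problems of \cite{YCW25}. An instance is a list $S=(\rho_1,\dots,\rho_K)$ of unknown $n$-qubit states, exactly one of which has the largest purity.

\begin{problem}[PQSI with incoherent measurement]\label{problem:inco}
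In each of at most $N$ rounds, the learner takes one fresh copy of a state in $S$ and measures it with an arbitrary POVM. Both choices may depend on earlier outcomes and on private randomness. The learner then outputs an index. The goal is to minimize the probability $e_N$ that this is not the index of the purest state.
\end{problem}

\begin{problem}[PQSI with coherent measurement]\label{problem:co}
The goal is the same, but in each round the learner may take several copies, of the same or of different states, and measure them jointly. At most $N$ copies may be used in total.
\end{problem}

Let $\Delta_{(i)}$ be the difference between the largest and the $i$-th largest purity in $S$. Following \cite{YCW25}, put
\[
H_1=\min_{2\le i\le K}\frac{\Delta_{(i)}}{i},\qquad H_2=\min_{2\le i\le K}\frac{\Delta_{(i)}^2}{i}.
\]

\textbf{Algorithms.} The usual way to make a purity estimate reliable is to split the copies into groups and take a median. This discards all collisions between groups, so every group pays its own $\sqrt d$ copies. We measure all copies with one random POVM and split its \emph{outcomes} into groups. The POVM is built from independent Gaussian vectors, which makes the groups independent. Combining this estimator with sequential halving gives our main theorem.

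\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:informal-upper}
There is an incoherent algorithm, requiring no knowledge of the gaps, whose error probability on every instance satisfies
\[
e_N\le O(\log K)\cdot\exp\left(-\Omega\left(\min\left\{\frac{NH_2}{\log K},\ \frac1{d}\Big(\frac{NH_1}{\log K}\Big)^2\right\}\right)\right).
\]
\end{theorem}

For constant gaps this improves the exponent of \cite{YCW25} by a factor of order $d$. The estimator of \cite{ALL22} with median amplification, even when tuned to the gaps, leads to $NH_1/(\sqrt d\log K)$ in place of the second term. Theorem~\ref{thm:informal-upper} squares that quantity.

\textbf{Lower Bound.} A lower bound on $e_N$ for general POVMs was left open in \cite{YCW25}. The dimension-dependent lower bound of \cite{LLT26} goes through total variation distance, which cannot detect exponentially small errors. We bound the relative entropy of the entire adaptive transcript.

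\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
No adaptive incoherent algorithm guarantees an exponent larger than that of Theorem~\ref{thm:informal-upper} by more than a constant factor. In particular, both occurrences of $\log K$ are necessary.
\end{theorem}

We also find the minimax exponent for every prescribed list of small gaps (Corollary~\ref{cor:minimax}). This shows exactly how much coherent measurement helps: its advantage in the exponent shrinks as the budget grows, and it is a constant factor once $N\gtrsim dK\log K$.

\paragraph{Structure of the paper.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:alg} and~\ref{sec:lower} contain the incoherent algorithm and the lower bound. Section~\ref{sec:coherent} makes the comparison with coherent measurement, Section~\ref{sec:fc} treats fixed confidence, and Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the appendices.

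\section{Related Work}\label{sec:related}

\paragraph{Quantum learning and testing.} Single-copy purity testing needs $\Omega(\sqrt d)$ copies \cite{CCHL21}. The collision estimator of Anshu, Landau and Liu \cite{ALL22} attains additive error $\varepsilon$ with $O(\sqrt d/\varepsilon+1/\varepsilon^2)$ copies at constant confidence. Gong, Haferkamp, Ye and Zhang \cite{GHYZ24} proved the adaptive lower bound $\Omega(\sqrt{d/\varepsilon}+1/\varepsilon^2)$. Multiplicative error is treated in \cite{LW26} and higher moments in \cite{Liu26}, again at constant confidence.

The closest work is that of Li et al.\ \cite{LLT26}. They close the gap between \cite{ALL22} and \cite{GHYZ24} by a Fisher information argument, and they give bounds for fixed-confidence PQSI that match up to logarithms at constant confidence. Their results also cover a bounded quantum memory, which we do not consider. Their algorithm uses the existing purity estimators. The confidence-dependent part of their lower bound comes from quantum relative entropy, which does not reflect the restriction to single copies. Another fixed-confidence elimination algorithm based on collisions is reported in \cite[Section 10.30.30]{Sen26}.

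Our lower bound starts from the chain rule, as in \cite{BCL20}. The idea of controlling each step by the information already gained about a hidden parameter comes from \cite{ACL22}; see \cite{ADLY26} for a quantum use. We carry it out with a log-determinant potential and the barrier method of Batson, Spielman and Srivastava \cite{BSS12}, which was applied to random vectors in \cite{SV13}.

\paragraph{Classical estimation at high confidence.} A term $\sqrt{d\log(1/\delta)}$ is known to govern classical uniformity testing \cite{HM13,DGPP18}. The last step of our estimator is the interval intersection method of Devroye, Lerasle, Lugosi and Oliveira \cite{DLLO16}, which makes a single estimate valid at all confidence levels.

\paragraph{Classical best arm identification.} The algorithms of \cite{YCW25} use successive rejects \cite{ABM10}. We use sequential halving and exponential-gap elimination \cite{KKS13}, together with median elimination \cite{EMM06}. Carpentier and Locatelli \cite{CL16} showed that the factor $\log K$ is necessary classically, by raising one arm above the best. We follow their scheme. As in \cite{LLT26}, we cap the number of copies of the raised state and simulate the others.

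\section{Preliminaries and Notations}\label{sec:prelim}

\paragraph{Quantum State.} A state is a positive semidefinite $d\times d$ matrix of trace one. Our results hold for all integers $d\ge2$ and $K\ge2$. Table~\ref{table:notations} collects the notation. Logarithms are natural unless a base is shown.

\begin{table}[t]
\centering
\caption{Notation.}\label{table:notations}
\smallskip
\begin{tabular}{c|l}
\hline
$i^\star$ & index of the purest state\\
$z_i$, $\Delta_i$ & $z_i=\Tr(\rho_i^2)$ and $\Delta_i=z_{i^\star}-z_i$\\
$\Delta_{(2)}\le\dots\le\Delta_{(K)}$ & the nonzero gaps in increasing order\\
$R$ & $\lceil\log_2K\rceil$\\
$N_i$ & number of copies of $\rho_i$ that the learner uses\\
$e_N(S)$ & error probability on the instance $S$\\
\hline
\end{tabular}
\end{table}

\paragraph{Quantum Measurement.} A POVM is a family $\{E_x\}$ of positive semidefinite matrices with sum $I$. On $\rho$ it returns $x$ with probability $\Tr(E_x\rho)$. The \emph{transcript} of a protocol consists of its private randomness and all its outcomes.

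\paragraph{Rates.} For $x,L\ge0$ and $\Delta>0$, define
\[
\phi(x)=\min\Big\{x,\frac{x^2}{d}\Big\},\qquad
\kappa(\Delta,L)=\max\Big\{\frac{L}{\Delta^2},\frac{\sqrt{dL}}{\Delta}\Big\}.
\]
The function $\phi$ is increasing, and $x=\kappa(\Delta,L)$ is the solution of $\Delta^2\phi(x)=L$. For $a,b\ge1$,
\begin{equation}\label{eq:scaling}
\phi(ax)\le a^2\phi(x),\qquad \kappa(\Delta/a,bL)\le a^2b\,\kappa(\Delta,L).
\end{equation}
The exponent of Theorem~\ref{thm:informal-upper} is
\begin{equation}\label{eq:E}
\cE_N(S)=\min\left\{\frac{NH_2}{R},\ \frac1d\Big(\frac{NH_1}{R}\Big)^2\right\}
=\min_{2\le i\le K}\Delta_{(i)}^2\,\phi\Big(\frac{N}{iR}\Big).
\end{equation}
A \emph{gap profile} $\gamma$ is a list $0<\gamma_2\le\dots\le\gamma_K\le1$. Let $\cC(\gamma)$ be the class of instances with $\Delta_{(i)}\ge\gamma_i$ for all $i\ge2$, and put
\[
\cE_N^\star(\gamma)=\min\left\{\frac{N}{\sum_i\gamma_i^{-2}},\ \frac1d\Big(\frac{N}{\sum_i\gamma_i^{-1}}\Big)^2\right\}.
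\]
At $L=\cE_N^\star(\gamma)$, the larger of $\sum_iL/\gamma_i^2$ and $\sum_i\sqrt{dL}/\gamma_i$ equals $N$. Hence
\begin{equation}\label{eq:budget}
N\le\sum_{i=2}^K\kappa\big(\gamma_i,\cE^\star_N(\gamma)\big)\le2N.
\end{equation}

\section{Algorithm for PQSI with incoherent measurement}\label{sec:alg}

We first estimate the purity of one state. Counting collisions in a Haar-random basis has two drawbacks at high confidence. The count has a heavy tail, since one frequent outcome produces many collisions. Also, the basis vectors are dependent, which makes robust versions of the count hard to analyze.

Algorithm~\ref{alg:est} replaces the basis by independent standard complex Gaussian vectors, normalized so that $\E\proj{g}=I$. One extra outcome completes them to a POVM. With a Poisson number of copies, each outcome then supplies its own independent unbiased estimate of the purity.

\begin{algorithm}[htb]
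\caption{Purity estimation with a Gaussian POVM}\label{alg:est}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $m$ copies of $\rho$. If $m=0$, return $0$.
\STATE Set $M=\max\{m,d\}$ and $\lambda=m/(36M)$. Independently draw $m'\sim\Poi(m/2)$ and standard complex Gaussian vectors $g_1,\dots,g_M\in\C^d$.
\STATE Set $E_x=\proj{g_x}/(18M)$ for $1\le x\le M$, and $E_0=I-\sum_{x=1}^ME_x$. If $E_0\not\succeq0$ or $m'>m$, abort and return $0$.
\STATE Measure $m'$ copies separately with $\{E_x\}_{x=0}^M$. Let $\nu_x$ be the number of outcomes equal to $x$, and set $X_x=\nu_x(\nu_x-1)/\lambda^2-1$ for $1\le x\le M$.
\FOR{$k=1,\dots,M$}
\STATE Form $k$ consecutive blocks of $\lfloor M/k\rfloor$ of the $X_x$. Let $\mu_k$ be a median of the block means.
\STATE Set $\varepsilon_k=650\sqrt{k/\phi(m)}$ and $J_k=[\mu_k-\varepsilon_k,\mu_k+\varepsilon_k]$.
\ENDFOR
\STATE Take the least $k$ for which $J_k\cap\dots\cap J_M$ is nonempty. Return the midpoint $\hat z$ of this interval.
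\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:est}
Let $c_0=1/(2\cdot10^6)$. For every state $\rho$, every $m\ge0$ and every $\varepsilon\in(0,1]$, the output of Algorithm~\ref{alg:est} satisfies
\[
\PP\big(|\hat z-\Tr(\rho^2)|\ge\varepsilon\big)\le9\exp\big(-c_0\,\varepsilon^2\phi(m)\big).
\]
\end{theorem}

\begin{proof-sketch}
Outside an event of probability $e^{-\Omega(m)}$, the $X_x$ agree with $M$ independent variables of mean $\Tr(\rho^2)$ and variance $O(M/\phi(m))$. Hence $J_k$ misses the purity with probability at most $e^{-k}$, and the last step combines these intervals. See Appendix~\ref{app:est}.
\end{proof-sketch}

Algorithm~\ref{alg:est} does not take $\varepsilon$ as an input. This matters because the accuracy we need depends on the unknown gaps. Algorithm~\ref{alg:halving} uses the estimator inside sequential halving.

\begin{algorithm}[htb]
\caption{Sequential halving for PQSI}\label{alg:halving}
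\begin{algorithmic}[1]
\STATE {\bfseries Input:} copy access to $S$, and numbers $x_1,\dots,x_R\ge0$ with $\sum_j2^jx_j\le N$.
\STATE Set $S_R=\{1,\dots,K\}$.
\FOR{$j=R,R-1,\dots,1$}
\STATE For each $i\in S_j$, run Algorithm~\ref{alg:est} on $\lfloor x_j\rfloor$ fresh copies of $\rho_i$, with fresh randomness.
\STATE Let $S_{j-1}$ consist of the $2^{j-1}$ indices with the largest estimates, breaking ties arbitrarily.
\ENDFOR
\STATE Return the index in $S_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a universal $c>0$ such that the following hold for all $d$, $K$ and $N$.
\begin{enumerate}
\item[(a)] With $x_j=N/(2^jR)$, Algorithm~\ref{alg:halving} satisfies, on every instance $S$,
\[
e_N(S)\le45R\,\exp\left(-c\min\left\{\frac{NH_2}{R},\ \frac1d\Big(\frac{NH_1}{R}\Big)^2\right\}\right).
\]
\item[(b)] For every gap profile $\gamma$, there is a choice of $x_1,\dots,x_R$ for which $e_N(S)\le45R\exp(-c\,\cE_N^\star(\gamma))$ on every $S\in\cC(\gamma)$.
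\end{enumerate}
\end{theorem}

\begin{proof-sketch}
Suppose the purest state is dropped in phase $j$. Then either its own estimate or a quarter of all the estimates are wrong by half of $\Delta_{(i)}$, for some fixed $i\ge2^j/4$. Theorem~\ref{thm:est} and Markov's inequality bound these events. See Appendix~\ref{app:upper}.
\end{proof-sketch}

For comparison, the formal theorem of \cite{YCW25} assumes a known $\Delta_0$ with $d^{-2}<\Delta_0\le\Delta_{(2)}$, and its exponent has order $X=\sqrt{\Delta_0}\,NH_1/(dR)$. Since $H_2\ge\Delta_0H_1$, we have $\cE_N(S)\ge d\sqrt{\Delta_0}\,X>X$ whenever $X\ge1$.

\section{Lower bound for PQSI with incoherent measurement}\label{sec:lower}

The hard instances are obtained by replacing the white noise in one state with a random state of rank about $1/\Delta$. This raises the purity by order $\Delta$. We first bound how visible the replacement is, and then turn that bound into a statement about identification.

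\subsection{Detecting a random state of low rank}

For an integer $r\ge1$, let $\Psi$ be a Haar-random unit vector in $\C^d\otimes\C^r$, and let $\tau$ be its reduced state on $\C^d$. Since $\tau$ has rank at most $r$, we always have $\Tr(\tau^2)\ge1/r$.

\begin{theorem}\label{thm:kl}
Consider any adaptive incoherent protocol on $m\le d$ copies. Let $Q_0$ be the law of its transcript on $I/d$. Let $Q_1$ be the law on $\tau$, where $\Psi$ is drawn once and is not revealed. Then
\[
\KL(Q_0\,\|\,Q_1)\le\frac{150\,m^2}{r^2d}.
\]
\end{theorem}

\begin{proof-sketch}
Let $Y_t/d$ be the posterior mean of $\tau$ after $t$ outcomes, and let $\Phi_t=-\log\det Y_t$. The next measurement adds at most $\Phi_t/d$ to the relative entropy. A Gaussian comparison shows that $r\Phi_t$ is at most the relative entropy of the posterior from the prior. We bound the latter through a penalized maximum likelihood, which has expectation $O(t/r)$ by a barrier argument. Thus $\E\Phi_t=O(t/r^2)$. See Appendices~\ref{app:barrier} and~\ref{app:kl}.
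\end{proof-sketch}

\subsection{Problem reduction}

The replacement works for every state that contains some white noise and has purity bounded away from $1/d$.

\begin{definition}
Let $0<\eta<1/2$. A state $\rho$ is \emph{$\eta$-regular} if $\rho\succeq\eta I/d$ and $\Tr(\rho^2)\ge1/d+\eta$. An instance is \emph{$\eta$-regular} if all its states are $\eta$-regular and all its gaps are at most $\eta^2/3$.
\end{definition}

The state $\alpha\proj{0}+(1-\alpha)I/d$ has purity $1/d+\alpha^2(1-1/d)$. As $\alpha$ ranges over $[0,7/8]$, the second term takes every value in $[1/8,3/8]$. So in every dimension, each gap profile with $\gamma_K\le1/192$ is the list of gaps of some $\frac18$-regular instance.

\begin{lemma}\label{lem:alt}
Let $\rho$ be $\eta$-regular, let $0<\Delta\le\eta^2/3$, and let $m\ge0$ be an integer. Put $y=\Delta^2\phi(m)$. There is a random state $\rho'$ that always satisfies $\Tr(\rho'^2)\ge\Tr(\rho^2)+2\Delta$ and has the following property. For every adaptive incoherent protocol on $m$ copies, the transcript laws $Q$ on $\rho$ and $Q'$ on $\rho'$ satisfy
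\[
\KL(Q\,\|\,Q')\le5400\,\eta^{-4}\,(y+\sqrt y).
\]
\end{lemma}

\begin{lemma}\label{lem:change}
Run an incoherent algorithm, possibly with a random stopping time, on an $\eta$-regular instance $S$. Let $G$ be an event of probability at least $1/2$ on which it stops and outputs $i^\star$. Fix $i\ne i^\star$, suppose that $t_i=\E[N_i\mathbf 1_G]$ is finite, and put $y_i=\Delta_i^2\phi(t_i)$. Then there is an instance $S'$, differing from $S$ only in state $i$, such that:
\begin{enumerate}
\item[(i)] its ordered gaps satisfy $\Delta'_{(k)}\ge\max\{\Delta_{(k)},\Delta_i\}$ for all $k\ge2$;
\item[(ii)] on $S'$, the algorithm outputs a wrong index with probability at least $\frac1{16}\exp(-C_\eta(y_i+\sqrt{y_i}))$.
\end{enumerate}
Here $C_\eta\ge1$ depends only on $\eta$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:reduction}.

\subsection{Error probability lower bound}

\begin{theorem}\label{thm:lower}
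Fix $d$, $K$, $N$ and any algorithm for Problem~\ref{problem:inco}.
\begin{enumerate}
\item[(a)] For every $0<h\le1/(192K)$, there is an instance $S'$ with $H_1\ge h$ on which
\[
e_N(S')\ge c\exp\left(-C\min\left\{\frac{NH_2}{R},\ \frac1d\Big(\frac{NH_1}{R}\Big)^2\right\}\right).
\]
Here $H_1$ and $H_2$ are those of $S'$, and $c,C>0$ are universal.
\item[(b)] Let $S$ be any $\eta$-regular instance, and let $\gamma$ be its list of gaps. There is $S'\in\cC(\gamma)$, differing from $S$ in at most one state, with $e_N(S')\ge c\exp(-C\,\cE^\star_N(\gamma))$. Here $c,C>0$ depend only on $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof-sketch}
The numbers $t_i$ of Lemma~\ref{lem:change} sum to at most $N$, so some state receives no more than its share of the budget. We apply the lemma to that state. See Appendix~\ref{app:lower}.
\end{proof-sketch}

Part (a) holds for every $N$. By \eqref{eq:E}, the minimum equals its second term when $N\le dR$ and its first term when $N\ge dKR$. So neither term can be improved. Part (b) and Theorem~\ref{thm:upper}(b) give the minimax error for each profile.

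\begin{corollary}\label{cor:minimax}
There are universal $c,C>0$ such that, for every gap profile with $\gamma_K\le1/192$,
\[
c\,e^{-C\cE_N^\star(\gamma)}\ \le\ \inf_{\text{incoherent algorithms}}\ \sup_{S\in\cC(\gamma)}e_N(S)\ \le\ 45R\,e^{-c\,\cE_N^\star(\gamma)}.
\]
In particular, the minimax error is $\exp(-\Theta(\cE_N^\star(\gamma)))$ whenever $\cE_N^\star(\gamma)\ge C\log(2R)$.
\end{corollary}

\section{PQSI with coherent measurement}\label{sec:coherent}

The same proofs, with $\phi(x)$ replaced by $x$, give the coherent exponents. The upper bound $NH_2/R$ is due to \cite{YCW25}, and the lower bounds are in essence those of \cite{CL16}. We record the statement in order to compare the two models.

\begin{theorem}\label{thm:coherent}
Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax} hold for Problem~\ref{problem:co} after the following replacements: Algorithm~\ref{alg:est} by repeated SWAP tests, $\cE_N(S)$ by $NH_2/R$, and $\cE_N^\star(\gamma)$ by $N/\sum_i\gamma_i^{-2}$.
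\end{theorem}

The proof is in Appendix~\ref{app:coherent}. In the range where Corollary~\ref{cor:minimax} determines the exponent, the ratio of the coherent to the incoherent minimax exponent is therefore
\[
\Theta\left(\max\Big\{1,\frac{dK_\gamma}{N}\Big\}\right),\qquad\text{where}\quad
K_\gamma=\frac{(\sum_i\gamma_i^{-1})^2}{\sum_i\gamma_i^{-2}}\in[1,K-1].
\]
When the gaps are unknown, Algorithm~\ref{alg:halving} attains the coherent exponent $\Omega(NH_2/R)$ on every instance as soon as $N\ge dKR$. The dimension factor between the two algorithms of \cite{YCW25} is thus not inherent at large budgets.

\section{PQSI with fixed confidence}\label{sec:fc}

Suppose now that the learner decides when to stop. Call it \emph{$\delta$-correct} if, on every instance, it outputs a wrong index with probability at most $\delta$.

\begin{theorem}\label{thm:fc}
Let $0<\delta\le1/256$, $L=\log(1/\delta)$ and $L_i=L+\log\log(4/\Delta_i)$.
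\begin{enumerate}
\item[(a)] There is an incoherent algorithm, requiring no knowledge of the gaps, which with probability at least $1-\delta$ outputs $i^\star$ and uses
\[
O\Bigg(\sum_{i\ne i^\star}\Big(\frac{\sqrt{dL_i}}{\Delta_i}+\frac{L_i}{\Delta_i^2}\Big)\Bigg)\quad\text{copies.}
\]
\item[(b)] Suppose that, on some $\eta$-regular instance, a $\delta$-correct incoherent algorithm outputs $i^\star$ within $B$ copies with probability at least $1/2$. Then, for some $c_\eta>0$ depending only on $\eta$,
\[
B\ge c_\eta\sum_{i\ne i^\star}\Big(\frac{\sqrt{dL}}{\Delta_i}+\frac{L}{\Delta_i^2}\Big).
\]
\end{enumerate}
\end{theorem}

The two bounds agree up to a constant on every regular instance once $L\ge\log\log(4/\Delta_{(2)})$. There is no loss in $K$ or $d$. For a single state we obtain the following.

\begin{corollary}\label{cor:estimation}
Let $0<\varepsilon\le1/384$ and $0<\delta\le1/256$. The number of copies needed by adaptive incoherent measurements to estimate the purity of an arbitrary state within $\varepsilon$, with probability at least $1-\delta$, is
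\[
\Theta\left(\frac{\sqrt{d\log(1/\delta)}}{\varepsilon}+\frac{\log(1/\delta)}{\varepsilon^2}\right).
\]
The upper bound is attained by repeating one randomly chosen POVM.
\end{corollary}

At constant $\delta$ this recovers the memoryless case of \cite{LLT26}. Both statements are proved in Appendix~\ref{app:fc}.

\section{Conclusion and Outlook}\label{sec:conclusion}

We determined the error exponent of incoherent PQSI up to constant factors, both with and without prior knowledge of the gaps. The exponent is quadratic in the budget until the competing states receive about $d$ copies each. From then on it has the same order as the coherent exponent.

Several questions remain. We have not optimized the constants, and the prefactor $R$ leaves an additive $O(\log\log K)$ gap in the exponent. Our POVM is not projective, and an implementation by small circuits would be useful. The exponent under a bounded quantum memory, in the model of \cite{GHYZ24,LLT26}, is also open.

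\appendix

\section{Auxiliary tools}

\paragraph{Gaussian matrices.} If $\Gamma$ is a $d\times M$ matrix of independent real standard Gaussians, then $\PP(\|\Gamma\|>\sqrt d+\sqrt M+t)\le e^{-t^2/2}$ for $t\ge0$ \cite[Theorem II.13]{DS01}. A standard complex Gaussian matrix has the form $(\Gamma_1+\mathrm i\Gamma_2)/\sqrt2$. Taking $t=\sqrt M$, we get for $M\ge d$ that
\begin{equation}\label{eq:gauss}
\PP\Big(\Big\|\sum_{x=1}^M\proj{g_x}\Big\|>18M\Big)\le2e^{-M/2}.
\end{equation}

\paragraph{Poisson variables.} If $\nu\sim\Poi(\mu)$, then $\PP(\nu\ge2\mu)\le(e/4)^\mu\le e^{-\mu/3}$. The falling factorial $(\nu)_k=\nu(\nu-1)\cdots(\nu-k+1)$ has mean $\mu^k$. If $\nu$ independent samples are drawn from a distribution $p$, then the counts of the outcomes are independent, with laws $\Poi(\mu p_x)$.

\paragraph{Relative entropy.} We use data processing and the variational inequality
\begin{equation}\label{eq:dv}
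\KL(Q\|Q')\ge\E_Qf-\log\E_{Q'}e^f.
\end{equation}
The relative entropy of two Bernoulli laws satisfies
\begin{equation}\label{eq:bern}
p\log\frac1{p'}-\log2\le\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}.
\end{equation}
By the left inequality and data processing, every event $A$ with $Q(A)\ge1/4$ has
\begin{equation}\label{eq:transfer}
Q'(A)\ge\tfrac1{16}\exp\big(-4\,\KL(Q\|Q')\big).
\end{equation}

\section{Proofs for the incoherent algorithm}

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}

The case $m=0$ is trivial, so let $m\ge1$. Write $z=\Tr(\rho^2)$ and $q_x=\ev{g_x}{\rho}$, and note that $\phi(m)=m^2/M$.

\paragraph{An ideal experiment.} Draw the vectors $g_x$, and given these draw independent counts $\nu_x\sim\Poi(\lambda q_x)$ for $1\le x\le M$. Then $X_1,\dots,X_M$ are independent and identically distributed.

Whenever $E_0\succeq0$, measuring $m'\sim\Poi(m/2)$ copies produces counts with exactly this conditional law, because outcome $x$ has probability $q_x/(18M)$. We can therefore couple the algorithm with the ideal experiment so that the counts agree unless the algorithm aborts. By \eqref{eq:gauss} and the Poisson tail bound, it aborts with probability at most $2e^{-M/2}+e^{-m/6}\le3e^{-m/6}$. We now work in the ideal experiment, and add this probability at the end.

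\paragraph{Moments.} In an eigenbasis of $\rho$, the variable $q_x$ is a convex combination of independent exponential variables of mean one, with the eigenvalues of $\rho$ as weights. Hence $\E q_x^2=1+z$, and $\E q_x^k\le k!$ by convexity. It follows that $\E(\nu_x)_2=\lambda^2(1+z)$, so $\E X_x=z$. The identity $((\nu)_2)^2=(\nu)_4+4(\nu)_3+2(\nu)_2$ and the bound $\lambda\le1/36$ give
\[
\operatorname{Var}(X_x)\le\lambda^{-4}\big(24\lambda^4+24\lambda^3+4\lambda^2\big)\le5\lambda^{-2}.
\]

\paragraph{One interval.} For a given $k$, each block has at least $M/(2k)$ elements. Its mean has variance at most
\[
\frac{10k}{M\lambda^2}=\frac{12960\,k}{\phi(m)}\le\frac{\varepsilon_k^2}{32}.
\]
By Chebyshev's inequality, a block mean is farther than $\varepsilon_k$ from $z$ with probability at most $1/32$. If $z\notin J_k$, this happens in at least $k/2$ blocks. The blocks are independent, so $\PP(z\notin J_k)\le2^k32^{-k/2}\le e^{-k}$.

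\paragraph{All intervals.} Fix $1\le k\le M$. With probability at least $1-\sum_{j\ge k}e^{-j}\ge1-2e^{-k}$, we have $z\in J_k\cap\dots\cap J_M$. In that case the index selected in the last step is at most $k$. Then $\hat z\in J_k$, and $|\hat z-z|\le2\varepsilon_k$.

Now put $y=c_0\varepsilon^2\phi(m)$, so that $y\le m/6$. If $y<1$, the claimed bound exceeds one. Otherwise take $k=\lfloor y\rfloor\le M$. Since $1300^2c_0<1$, we have $2\varepsilon_k<\varepsilon$. The failure probability of the algorithm is thus at most $2e^{1-y}+3e^{-m/6}\le9e^{-y}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $i_1=2$, and $i_j=2^{j-2}+1$ for $2\le j\le R$. Then $2\le i_j\le K$ and $i_j-2\le2^{j-2}\le i_j$. We first show that every allocation satisfies
\begin{equation}\label{eq:halving}
e_N(S)\le45\sum_{j=1}^R\exp\Big(-\frac{c_0}{16}\,\Delta_{(i_j)}^2\,\phi(x_j)\Big).
\end{equation}
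If some $x_j<1$, the right side exceeds one. So assume that all $x_j\ge1$. Then $\phi(\lfloor x_j\rfloor)\ge\phi(x_j)/4$ by \eqref{eq:scaling}.

Condition on the history before phase $j$, and suppose that $i^\star\in S_j$. Call an estimate in this phase \emph{bad} if its error is at least $\Delta_{(i_j)}/2$. By Theorem~\ref{thm:est}, each estimate is bad with probability at most
\[
p_j=9\exp\big(-c_0\Delta_{(i_j)}^2\phi(x_j)/16\big).
\]
Suppose that $i^\star$ is dropped and that its estimate is not bad. Then every retained state with gap at least $\Delta_{(i_j)}$ has a bad estimate. At most $i_j-2$ of the $2^{j-1}$ retained states have a smaller gap, so at least $2^{j-2}$ estimates are bad. Since $|S_j|\le2^j$, Markov's inequality bounds the probability of this by $4p_j$. Hence $i^\star$ is dropped in phase $j$ with probability at most $5p_j$, which proves \eqref{eq:halving}.

(a) Here $\sum_j2^jx_j=N$ and $x_j\ge N/(4i_jR)$. By \eqref{eq:scaling} and \eqref{eq:E}, we have $\Delta_{(i_j)}^2\phi(x_j)\ge\cE_N(S)/16$. Insert this in \eqref{eq:halving}.

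(b) Write $\kappa_i=\kappa(\gamma_i,\cE^\star_N(\gamma))$, which is nonincreasing in $i$, and take $x_j=\kappa_{i_j}/16$. The terms with $j\le2$ contribute at most $6\kappa_2$ to $\sum_j2^j\kappa_{i_j}$. For $j\ge3$, the range $i_{j-1}<i\le i_j$ contains $2^{j-3}$ integers, so $2^j\kappa_{i_j}\le8\sum_{i_{j-1}<i\le i_j}\kappa_i$. By \eqref{eq:budget},
\[
\sum_j2^jx_j\le\frac{8}{16}\sum_{i=2}^K\kappa_i\le N.
\]
For $S\in\cC(\gamma)$ we have $\Delta_{(i_j)}^2\phi(x_j)\ge\gamma_{i_j}^2\phi(\kappa_{i_j})/256=\cE_N^\star(\gamma)/256$. The claim again follows from \eqref{eq:halving}. \qed

\section{Proof of the lower bound}

\subsection{A bound on the penalized likelihood}\label{app:barrier}

\begin{lemma}\label{lem:barrier}
Let $t\le d$ and $r\ge1$. Let $v_1,\dots,v_t$ be random unit vectors in $\C^d$, adapted to a filtration $(\cF_s)$, with $\E[\proj{v_s}\mid\cF_{s-1}]=I/d$. Define
\[
F_t(Y)=\sum_{s=1}^t\log\ev{v_s}{Y}+\frac r2\log\det Y,\qquad F_t^\star=\sup_{Y\succ0,\ \Tr Y=d}F_t(Y).
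\]
Then $\E F_t^\star\le20t/r$.
\end{lemma}

\begin{proof}
The sum $\sum_s\proj{v_s}$ may have a few large eigenvalues. We first remove them by reweighting the vectors, using the upper barrier of \cite{BSS12}.

\emph{Choice of weights.} Put $u_s=\frac r8(1+\frac sd)\le\frac r4$ and $A_0=0$. We define weights $w_s\in(0,1]$ and matrices $A_s=A_{s-1}+w_s\proj{v_s}$ so that
\begin{equation}\label{eq:invariant}
A_s\prec u_sI,\qquad\Tr\big((u_sI-A_s)^{-1}\big)\le8d/r.
\end{equation}
This holds for $s=0$. Assume that it holds for $s-1$, and set
\[
B_-=(u_{s-1}I-A_{s-1})^{-1},\qquad B=(u_sI-A_{s-1})^{-1},\qquad\beta=\Tr B_--\Tr B.
\]
These quantities are $\cF_{s-1}$-measurable. The two matrices commute and $B_-\succeq B\succ0$, so
\[
\beta=\frac r{8d}\Tr(B_-B)\ge\frac r{8d}\Tr(B^2)>0.
\]
Define
\[
U_s=\ev{v_s}{B}+\frac{\ev{v_s}{B^2}}{\beta},\qquad w_s=\frac1{1+U_s}.
\]
Since $w_s\ev{v_s}{B}<1$, the matrix $u_sI-A_s=B^{-1}-w_s\proj{v_s}$ is positive definite. The Sherman--Morrison formula gives
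\[
\Tr\big((u_sI-A_s)^{-1}\big)=\Tr B+\frac{\ev{v_s}{B^2}}{1/w_s-\ev{v_s}{B}}\le\Tr B+\beta=\Tr B_-.
\]
So \eqref{eq:invariant} holds for $s$. Moreover,
\begin{equation}\label{eq:U}
\E[U_s\mid\cF_{s-1}]=\frac{\Tr B}{d}+\frac{\Tr(B^2)}{\beta d}\le\frac{16}r.
\end{equation}

\emph{Bounding the supremum.} For every $a>0$,
\[
\log a=\log(w_sa)+\log(1+U_s)\le w_sa-1+U_s\le w_s(a-1)+U_s.
\]
Put $Z=2A_t/r$, so that $0\preceq Z\preceq I/2$. Taking $a=\ev{v_s}{Y}$ and summing over $s$ gives
\[
F_t(Y)\le\sum_{s=1}^tU_s+\frac r2\Big(\Tr(ZY)-\Tr Z+\log\det Y\Big).
\]
Every $W\succ0$ satisfies $\log\det W\le\Tr W-d$. With $W=(I-Z)^{1/2}Y(I-Z)^{1/2}$ and $\Tr Y=d$, this reads $\log\det Y+\log\det(I-Z)\le-\Tr(ZY)$. The expression in parentheses is therefore at most
\[
-\Tr Z-\log\det(I-Z)\le\Tr(Z^2),
\]
where we used $-x-\log(1-x)\le x^2$ on $[0,1/2]$. This bound does not depend on $Y$. Since the weights are at most one,
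\[
F_t^\star\le\sum_{s=1}^tU_s+\frac2r\Tr(A_t^2)\le\sum_{s=1}^tU_s+\frac2r\sum_{s,s'=1}^t|\langle v_s|v_{s'}\rangle|^2.
\]
The double sum has expectation $t+t(t-1)/d\le2t$. Together with \eqref{eq:U}, this gives $\E F_t^\star\le16t/r+4t/r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}}\label{app:kl}

Split every POVM element into rank-one terms. The original transcript is a function of the refined one, so it suffices to treat the refined protocol. Let $v_t$ be a unit vector spanning the element observed at step $t$. Let $\cF_t$ be generated by the private randomness and the first $t$ outcomes. Throughout, $\E$ without a subscript is taken under $Q_0$. On $I/d$, an element $a\proj v$ is observed with probability $a/d$. Since the elements sum to $I$,
\begin{equation}\label{eq:iso}
\E[\proj{v_t}\mid\cF_{t-1}]=I/d.
\end{equation}

Let $\pi_0$ be the Haar law of $\Psi$, and define
\[
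\ell_t(\Psi)=\prod_{s=1}^td\,\ev{v_s}{\tau},\qquad\Lambda_t=\E_{\pi_0}\ell_t,\qquad D_t=-\E\log\Lambda_t.
\]
Then $\Lambda_t$ is the likelihood ratio of $Q_1$ to $Q_0$ on $\cF_t$. Thus $D_0=0$, $D_t\ge0$, and $D_m=\KL(Q_0\|Q_1)$. For each unit vector $v$, we have $\ev{v}{\tau}>0$ for $\pi_0$-almost every $\Psi$, so $\Lambda_t>0$. Let $\pi_t$ be the posterior, with density $\ell_t/\Lambda_t$ relative to $\pi_0$, and put
\[
Y_t=d\,\E_{\pi_t}\tau,\qquad\Phi_t=-\log\det Y_t.
\]
We have $Y_t\succ0$ and $\Tr Y_t=d$, and hence $\Phi_t\ge0$.

\paragraph{Step 1: one measurement.} We have $\Lambda_{t+1}/\Lambda_t=\ev{v_{t+1}}{Y_t}$. By concavity of the logarithm, $\log\ev{v}{Y_t}\ge\ev{v}{\log Y_t}$ for every unit vector $v$. With \eqref{eq:iso}, this yields
\begin{equation}\label{eq:step}
D_{t+1}\le D_t+\frac{\E\Phi_t}{d}.
\end{equation}

\paragraph{Step 2: the posterior controls $\Phi_t$.} Fix a transcript. Let $\xi$ be a Gamma variable with shape $dr$ and scale one, independent of $\Psi$, and put $g=\sqrt\xi\,\Psi$. If $\Psi\sim\pi_0$, then $g$ is a standard complex Gaussian vector in $\C^d\otimes\C^r$. Consider
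\[
f(g)=\ev{g}{(I-Y_t^{-1})\otimes I_r}.
\]
Under $\pi_0$, the Gaussian integral shows that $e^f$ has mean $(\det Y_t)^r$. Under $\pi_t$, the mean of $f$ is
\[
dr\,\Tr\big((I-Y_t^{-1})\,Y_t/d\big)=r(\Tr Y_t-d)=0.
\]
Applying \eqref{eq:dv} to the two laws of $(\Psi,\xi)$ gives
\begin{equation}\label{eq:post-lower}
r\Phi_t\le\KL(\pi_t\|\pi_0).
\end{equation}

\paragraph{Step 3: the likelihood controls the posterior.} By Jensen's inequality,
\begin{align*}
\KL(\pi_t\|\pi_0)&=\sum_{s=1}^t\E_{\pi_t}\log\big(d\,\ev{v_s}{\tau}\big)-\log\Lambda_t\\
&\le\sum_{s=1}^t\log\ev{v_s}{Y_t}-\log\Lambda_t
\ \le\ F_t^\star+\frac r2\Phi_t-\log\Lambda_t.
\end{align*}
Together with \eqref{eq:post-lower}, this gives $\frac r2\Phi_t\le F_t^\star-\log\Lambda_t$ for every transcript. By \eqref{eq:iso} and Lemma~\ref{lem:barrier},
\[
\E\Phi_t\le\frac{40t}{r^2}+\frac{2D_t}r.
\]

\paragraph{Step 4: the recursion.} Substituting into \eqref{eq:step} and using $r\ge1$, we obtain
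\[
D_{t+1}\le\Big(1+\frac2d\Big)D_t+\frac{40t}{r^2d}.
\]
In particular, every $D_t$ is finite. Since $m\le d$,
\[
D_m\le e^2\sum_{t=0}^{m-1}\frac{40t}{r^2d}\le\frac{20e^2m^2}{r^2d}\le\frac{150\,m^2}{r^2d}.
\]
This proves the theorem. \qed

\subsection{Proofs of Lemmas~\ref{lem:alt} and~\ref{lem:change}}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:alt}]
By regularity, $\rho=(1-\eta)\sigma+\eta I/d$ for some state $\sigma$.

\emph{Case 1: $m\le d$ and $\Delta\ge1/d$.} Let $r=\lfloor\eta^2/(3\Delta)\rfloor$, so that $r\ge1$ and $r\ge\eta^2/(6\Delta)$. Put $\rho'=(1-\eta)\sigma+\eta\tau$. Expanding the squares gives
\[
\Tr(\rho^2)\le(1-\eta)^2\Tr(\sigma^2)+\frac1d,\qquad
\Tr(\rho'^2)\ge(1-\eta)^2\Tr(\sigma^2)+\frac{\eta^2}r.
\]
The purity therefore rises by at least $3\Delta-1/d\ge2\Delta$.

The channel $X\mapsto(1-\eta)\Tr(X)\sigma+\eta X$ sends $I/d$ to $\rho$ and $\tau$ to $\rho'$. Applying it before each measurement gives another incoherent protocol. By Theorem~\ref{thm:kl},
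\[
\KL(Q\|Q')\le\frac{150\,m^2}{r^2d}\le\frac{5400}{\eta^4}\cdot\frac{\Delta^2m^2}d=\frac{5400\,y}{\eta^4}.
\]

\emph{Case 2: $m>d$ or $\Delta<1/d$.} Put $a=\Delta/\eta\le\eta/3$ and $\eta'=\eta-a(1-\eta)\in[\eta/2,\eta]$. Let
\[
\rho'=(1-\eta')\sigma+\eta'I/d=I/d+(1+a)(\rho-I/d).
\]
Then $\Tr(\rho'^2)-1/d=(1+a)^2(\Tr(\rho^2)-1/d)$, so the purity rises by at least $2a\eta=2\Delta$.

A copy of $\rho$ or $\rho'$ can be prepared by tossing a coin of bias $\eta$ or $\eta'$, and then preparing $I/d$ or $\sigma$ accordingly. The transcript is thus obtained from $m$ independent coins by a channel that is the same in both cases. By data processing and \eqref{eq:bern},
\begin{equation}\label{eq:coins}
\KL(Q\|Q')\le m\,\mathrm{kl}(\eta,\eta')\le\frac{2ma^2}{\eta}=\frac{2\Delta^2m}{\eta^3}.
\end{equation}
If $m>d$, then $\Delta^2m=y$. Otherwise $\Delta<1/d$, and $\Delta^2m\le\Delta m/\sqrt d=\sqrt y$.
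\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Let $m=\lfloor4t_i\rfloor$. Let $A$ be the event that the algorithm stops with $N_i\le m$ and outputs an index other than $i$. Markov's inequality gives $\PP_S(G\cap\{N_i>4t_i\})\le1/4$, so $\PP_S(A)\ge1/4$.

Consider the following protocol on $m$ copies of a single unknown state. It runs the algorithm with that state in position $i$. It simulates all measurements of the other states with private randomness, using their descriptions in $S$. It ends the run if more than $m$ copies of state $i$ are requested, and it measures any unused copies in a fixed basis. This protocol is incoherent, and its transcript determines whether $A$ occurs.

Apply Lemma~\ref{lem:alt} to $\rho_i$, $\Delta_i$ and $m$, noting that $\Delta_i^2\phi(m)\le16y_i$. By \eqref{eq:transfer}, when $\rho_i$ is replaced by $\rho'$, the probability of $A$ averaged over $\rho'$ is at least
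\[
\tfrac1{16}\exp\big(-C_\eta(y_i+\sqrt{y_i})\big),\qquad C_\eta=64\cdot5400\,\eta^{-4}.
\]
Fix a value of $\rho'$ that attains at least the average, and let $S'$ be the resulting instance.

In $S'$, state $i$ has purity at least $z_{i^\star}+\Delta_i$. It is therefore the unique purest state, and the output is wrong on $A$. This proves (ii). Each $k\ne i$ now has gap at least $\Delta_i+\Delta_k$. In the list of nonzero gaps, the entry $\Delta_i$ is thus replaced by the new gap of $i^\star$, which is at least $\Delta_i$, and every other entry grows by at least $\Delta_i$. This proves (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For (a), let $S$ be a $\frac18$-regular instance with $\Delta_{(i)}=ih$ for $2\le i\le K$. For (b), let $S$ be the given instance. Label the states in order of decreasing purity. If $e_N(S)>1/2$, take $S'=S$. Otherwise let $G$ be the event that the output is correct. The numbers $t_i$ of Lemma~\ref{lem:change} then satisfy $\sum_{i\ge2}t_i\le N$. Since $y+\sqrt y\le1+2y$, that lemma gives, for each $i\ge2$, an instance $S^i$ with
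\begin{equation}\label{eq:flip}
e_N(S^i)\ge\tfrac1{16}e^{-C_\eta}\exp\big(-2C_\eta\Delta_i^2\phi(t_i)\big).
\end{equation}

(a) We have $\sum_{i=2}^K1/i\ge\max\{1,R-1\}/2\ge R/4$. Hence some $i\ge2$ has $t_i\le4N/(iR)$. By Lemma~\ref{lem:change}(i), the $k$-th ordered gap of $S^i$ is at least $\max\{k,i\}\,h$. So $S^i$ has $H_1\ge h$ and $H_2\ge ih^2$, and
\[
\Delta_i^2\phi(t_i)\le16\,i^2h^2\,\phi\Big(\frac N{iR}\Big)
=16\min\left\{\frac{Nih^2}R,\ \frac1d\Big(\frac{Nh}R\Big)^2\right\}\le16\,\cE_N(S^i).
\]
Take $S'=S^i$ in \eqref{eq:flip}.

(b) By \eqref{eq:budget}, some $i\ge2$ has $t_i\le\kappa(\gamma_i,\cE^\star_N(\gamma))$. Equivalently, $\Delta_i^2\phi(t_i)\le\cE_N^\star(\gamma)$. By Lemma~\ref{lem:change}(i), $S^i\in\cC(\gamma)$. Take $S'=S^i$ in \eqref{eq:flip}. \qed

\section{Proof of Theorem~\ref{thm:coherent}}\label{app:coherent}

Replace $\phi(x)$ by $x$ and $\kappa(\Delta,L)$ by $L/\Delta^2$. With the new exponents, relations \eqref{eq:scaling} and \eqref{eq:budget} remain true, as does the expression in \eqref{eq:E} as a minimum over $i$.

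A SWAP test on two copies of $\rho$ returns a $\pm1$ variable with mean $\Tr(\rho^2)$. By Hoeffding's inequality, the average of $\lfloor m/2\rfloor$ tests errs by at least $\varepsilon\in(0,1]$ with probability at most $2e^{-\lfloor m/2\rfloor\varepsilon^2/2}\le9e^{-c_0\varepsilon^2m}$. For $m\le1$ this bound holds for any output. This is Theorem~\ref{thm:est} for the new $\phi$, so Appendix~\ref{app:upper} applies unchanged.

For the lower bounds, always use Case 2 in the proof of Lemma~\ref{lem:alt}. The derivation of \eqref{eq:coins} does not use the condition defining that case, and it allows joint measurements. So Lemma~\ref{lem:alt} holds for coherent protocols with $y=\Delta^2m$. In the proof of Lemma~\ref{lem:change}, the protocol now prepares the copies of the other states itself. The rest of that proof and Appendix~\ref{app:lower} are unchanged. \qed

\section{Proofs for fixed confidence}\label{app:fc}

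Let $\varepsilon\le1$ and $\zeta\le1/2$. By Theorem~\ref{thm:est} and \eqref{eq:scaling}, Algorithm~\ref{alg:est} with $O(\kappa(\varepsilon,\log(1/\zeta)))$ copies has error less than $\varepsilon$ with probability at least $1-\zeta$. We call its output an \emph{$(\varepsilon,\zeta)$-estimate}, and say that it \emph{fails} if its error is at least $\varepsilon$.

\subsection{Proof of Theorem~\ref{thm:fc}(a)}

We run the elimination schemes of \cite{EMM06,KKS13} with these estimates.

\paragraph{Finding a nearly purest state.} Let a set $T$ of indices and parameters $(\varepsilon,\zeta)$ be given. In step $l=1,2,\dots$, as long as two or more indices remain, take a fresh $(\varepsilon'_l,\zeta'_l)$-estimate for each of them, where $\varepsilon'_l=(3/4)^l\varepsilon/6$ and $\zeta'_l=2^{-l}\zeta/3$. Keep the half with the largest estimates, rounding up.

Suppose that the largest remaining purity drops by more than $2\varepsilon'_l$ in step $l$. Then either the estimate of a fixed purest remaining state fails, or the estimates of all retained states fail. By Markov's inequality, this has probability at most $3\zeta'_l$. Summing over $l$, the last remaining state has purity within $\varepsilon$ of the maximum over $T$ with probability at least $1-\zeta$. Step $l$ involves at most $4|T|2^{-l}$ states. By \eqref{eq:scaling}, the total number of copies is
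\[
O\Big(\sum_{l\ge1}|T|\,2^{-l}\,l\,(16/9)^l\,\kappa\big(\varepsilon,\log(1/\zeta)\big)\Big)=O\Big(|T|\,\kappa\big(\varepsilon,\log(1/\zeta)\big)\Big).
\]

\paragraph{The algorithm.} Let $T_1=\{1,\dots,K\}$, $\varepsilon_j=2^{-j}$ and $\zeta_j=\delta/(50j^2)$. In round $j$, run the routine above on $T_j$ with parameters $(\varepsilon_j,\zeta_j)$, and call its output $a_j$. Then take a fresh $(\varepsilon_j,\zeta_j)$-estimate $\hat z_i$ for each $i\in T_j$, and set
\[
T_{j+1}=\{i\in T_j:\hat z_i\ge\hat z_{a_j}-2\varepsilon_j\}.
\]
Stop when one index remains, and output it. Round $j$ uses $O(|T_j|b_j)$ copies, where $b_j=\kappa(\varepsilon_j,\log(1/\zeta_j))$. These numbers satisfy $2b_j\le b_{j+1}\le8b_j$.

\paragraph{Analysis.} The index $i^\star$ is removed in round $j$ only if $\hat z_{i^\star}$ or $\hat z_{a_j}$ fails. So the probability that it is ever removed is at most $2\sum_j\zeta_j\le\delta/2$.

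For $i\ne i^\star$, let $j_i=\lceil\log_2(5/\Delta_i)\rceil$. Suppose that $j\ge j_i$ and $i,i^\star\in T_j$. Given the past, with probability at least $1-3\zeta_j$ we have $z_{a_j}\ge z_{i^\star}-\varepsilon_j$ and neither $\hat z_i$ nor $\hat z_{a_j}$ fails. In that case
\[
\hat z_i<z_{i^\star}-4\varepsilon_j<\hat z_{a_j}-2\varepsilon_j,
\]
and $i$ is removed. Define
\[
b=\sum_{i\ne i^\star}b_{j_i},\qquad V=\sum_{i\ne i^\star}\sum_{j>j_i}b_j\,\mathbf 1\{i,i^\star\in T_j\},
\]
where the indicators are zero after the algorithm stops. Then $\E V\le b\sum_{l\ge1}(8\cdot3\delta/50)^l\le\delta b$. So $V\le2b$ with probability at least $1-\delta/2$.

With probability at least $1-\delta$, therefore, $i^\star$ is never removed and $V\le2b$. On this event the algorithm stops and outputs $i^\star$. Every executed round has $|T_j|\le2|T_j\setminus\{i^\star\}|$, and $\sum_{j\le j_i}b_j\le2b_{j_i}$. The number of copies is thus $O(b+V)=O(b)$. Finally, $b_{j_i}=O(\kappa(\Delta_i,L_i))$ by \eqref{eq:scaling}. \qed

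\subsection{Proofs of Theorem~\ref{thm:fc}(b) and Corollary~\ref{cor:estimation}}

Both lower bounds use the following implication, valid for $C\ge1$, $\delta\le1/256$ and $L=\log(1/\delta)$:
\begin{equation}\label{eq:invert}
\delta\ge\tfrac1{16}\,e^{-C(y+\sqrt y)}\quad\Longrightarrow\quad y\ge\frac{L}{16C^2}.
\end{equation}
Indeed, the hypothesis gives $y+\sqrt y\ge L/(2C)$. So $y$ or $\sqrt y$ is at least $L/(4C)$, and the conclusion follows because $L\ge1$.

For Theorem~\ref{thm:fc}(b), let $G$ be the event that the algorithm outputs $i^\star$ within $B$ copies. Then $\sum_{i\ne i^\star}t_i\le B$. Lemma~\ref{lem:change}, $\delta$-correctness and \eqref{eq:invert} give $\Delta_i^2\phi(t_i)\ge L/(16C_\eta^2)$ for every $i\ne i^\star$. By \eqref{eq:scaling}, $t_i\ge\kappa(\Delta_i,L)/(16C_\eta^2)$. Summing over $i$ proves the claim.

For Corollary~\ref{cor:estimation}, the upper bound is given by an $(\varepsilon,\delta)$-estimate. For the lower bound, suppose that an estimator succeeds with $m$ copies. Apply Lemma~\ref{lem:alt} to a $\frac18$-regular state $\rho$, with $\Delta=2\varepsilon$. The event that the estimate is below $\Tr(\rho^2)+2\varepsilon$ has probability at least $1-\delta$ on $\rho$, and at most $\delta$ on $\rho'$. By \eqref{eq:transfer} and \eqref{eq:invert}, $\varepsilon^2\phi(m)=\Omega(L)$. Hence $m=\Omega(\kappa(\varepsilon,L))$. \qed

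\end{document}
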